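\documentclass[3p,times,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ep}{\epsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{{\bf How far the weak-field expansion of Genomic Informational Field Theory (GIFT) reaches: an exact zero-free region}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
GIFT describes the effect of a gene by a field acting on the list of genotypes ranked by phenotype, and its forward problem has been solved to first order in a weak field. We determine how far this expansion can be taken when the genotype counts are imposed exactly. To a field $\phi$ we attach an explicit size $H(\phi)$. For up to four genetic states, and at every sample size, the partition function has no zero while the imaginary part of the field has size less than $\pi$. For two or three states we construct matching zeros for every $\phi$ with $H(\phi)>0$. The radius of convergence in the direction $\phi$, in the worst case over real background fields, is therefore exactly $\pi/H(\phi)$. The same holds for four states if each value of $\phi$ occurs at least twice. For more states, under a similar repetition condition, we find the radius to within a factor of $4/3$. The proof splits a vertex of a graph at the first zero to appear. It also shows that height differences in weighted degree-constrained subgraphs of plane bipartite graphs, which include square ice, have real-rooted generating polynomials.
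\\[2ex]
\noindent{\bf Highlights:}
\begin{itemize}
\item exact worst-case radius of convergence for two or three genetic states
\item zero-free region valid at every sample size and for every real background field
\item a re-expansion which converges for real fields of any strength
\item error bound for the normal approximation to weighted sums of $\theta$-paths
\end{itemize}
\end{abstract}

\end{frontmatter}

%--------------------------------------------------
\section{Introduction}\label{sec-intro}

Wattis, Bray, Kyratzi and Rauch \cite{gift} rank a sample by a continuous phenotype and study the resulting list of genotypes. Departures from a random order are attributed to a field. Their forward problem is to recover the distribution of genotypes along the list from the field. It is nonlinear because the number of individuals of each genotype is prescribed, and they solve it to first order in the field strength. Here we ask how strong the field may be before the full expansion diverges. The answer is governed by the complex zeros of a partition function, which is a permanent with repeated columns.

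Several zero-free regions are known for such polynomials. The half-plane property \cite{hl,cosw,wagner} covers the case in which the field of just one genotype is complex. The sector-stability results of Alimohammadi, Anari, Shiragur and Vuong \cite{aasv} allow several counts to be fixed, with a sector that shrinks geometrically in the number of constraints. Barvinok's regions \cite{barv} do not depend on the number of columns, but they confine the moduli of the entries. When the counts are imposed only on average, as in \cite{gift}, the forward problem is one of entropic optimal transport. Its solution is known to extend analytically to some neighbourhood of the real fields \cite{cpt,peyre}. None of these results identifies the largest region, even for the three genotypes of a diploid organism. We find that region, and we also treat four states, as arise when the two heterozygotes are distinguished.

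In Section \ref{sec-model} we define the model and state the main results. Section \ref{sec-zeros} develops the method for a general bipartite graph. In Section \ref{sec-region} we apply it to GIFT and construct the zeros which show that the region cannot be enlarged. Consequences for the forward problem are derived in Section \ref{sec-forward}, and examples are given in Section \ref{sec-ex}. Section \ref{sec-conc} discusses what remains open. Two auxiliary arguments are placed in the appendices.

%--------------------------------------------------
\section{Mathematical model}\label{sec-model}

\subsection{{\bf Exact distribution of the list}}

There are $k\ge2$ genetic states $q$, with counts $N_q\ge1$ summing to $N$. For $k=3$ we also use the labels $+,0,-$. A list $\Gamma=(\gamma_1,\dots,\gamma_N)$ contains each state $q$ exactly $N_q$ times.

In \cite[Section 4]{gift}, position $j$ is given state $q$ with probability proportional to $\exp(\beta_q+u_q(j))$. Here $u$ is the field, and the multipliers $\beta_q$ make the expected counts correct. If we fill the positions independently in this way and condition on the counts, the multipliers cancel and we obtain
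\begin{equation}
\mathbb{P}_u(\Gamma)=\frac{1}{Z(u)}\exp\sum_{j=1}^N u_{\gamma_j}(j),\qquad
Z(u)=\sum_\Gamma\exp\sum_{j=1}^N u_{\gamma_j}(j). \label{Zdef}
\end{equation}
If the phenotypes of state $q$ are drawn independently from a positive density $p_q$, this is the exact distribution of the list given the ordered phenotypes $\Omega(j)$, with $u_q(j)=\log p_q(\Omega(j))$.

The location probabilities are $\partial\log Z/\partial u_q(j)$. The $\theta$-path $\theta_q(j)$ is the number of states $q$ among the first $j$ positions, minus $jN_q/N$, so its expectation follows by summation.

For real fields $u$ and $\phi$, let $R(u,\phi)$ be the radius of convergence of $\log Z(u+\ep\phi)$ about $\ep=0$. This is the distance to the nearest complex zero, and the series for the location probabilities converge in the same disc. The weak-field expansion has background $u=0$.

\subsection{{\bf The size of a field}}

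For a real field $\phi$ we define
\begin{equation}
d_{qr}=\max_j\,[\phi_q(j)-\phi_r(j)],\qquad
H(\phi)=\max_{\sigma\ \mathrm{cyclic}}\sum_q d_{q\sigma(q)},\qquad
A(\phi)=\max_{\sigma}\sum_q d_{q\sigma(q)}. \label{Hdef}
\end{equation}
The maximum in $A$ is over all permutations of the states, and that in $H$ is over cycles of length $k$. Both quantities are seminorms. Neither changes if a function of $j$ alone, or of $q$ alone, is added to $\phi$.

We have $d_{qq}=0$ and $d_{qs}\le d_{qr}+d_{rs}$. Inserting a further state into a cycle therefore cannot reduce its sum, so every cycle of states has a sum between $0$ and $H$. In particular $A=H$ for $k\le3$. In general
\begin{equation}
H(\phi)\le A(\phi)\le\tfrac43H(\phi),\qquad
A(\phi)\le\sum_q\osc\phi_q, \label{HA}
\end{equation}
where $\osc\phi_q=\max_j\phi_q(j)-\min_j\phi_q(j)$. The factor $4/3$ is due to Kostochka and Serdyukov \cite{ks} and is derived in \ref{app-tour}. The other two inequalities are immediate.

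\begin{table}[ht]
\caption{Notation}
\centering
\begin{tabular}{ll}
\hline
$N$, $k$, $N_q$ & sample size, number of states, count of state $q$\\
$Z(u)$ & partition function (\ref{Zdef})\\
$R(u,\phi)$ & radius of convergence about $u$ in the direction $\phi$\\
$d_{qr}$, $H$, $A$ & measures of the size of a field (\ref{Hdef})\\
$(G,b)$, $Z_G$ & graph with prescribed degrees, and its polynomial (\ref{ZG})\\
$\phi(C)$ & phase accumulated along a closed walk $C$\\
$I_e$ & derivative $x_e\,\partial Z_G/\partial x_e$ at a zero\\
\hline
\end{tabular}
\end{table}

\subsection{{\bf Main results}}

\begin{theorem}\label{thm-free}
Let $u$ be a complex field, with no restriction on its real part. Then $Z(u)\neq0$ if either
\begin{enumerate}
\item[(i)] $k\le4$ and $H(\Im u)<\pi$, or
\item[(ii)] $k$ is arbitrary and $A(\Im u)<\pi$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm-sharp}
Let $\phi$ be real with $H(\phi)>0$. Suppose that each vector $\phi(j)=(\phi_q(j))_q$ occurs at no fewer than $\lfloor k/2\rfloor$ positions, which is no restriction when $k\le3$. Then, whatever the counts, there are real fields $u^L$ and numbers $\ep_L$ with $Z(u^L+\ep_L\phi)=0$ and $\ep_L\to\ii\pi/H(\phi)$ as $L\to\infty$.
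\end{theorem}

Under the hypotheses of Theorem \ref{thm-sharp}, the two theorems and (\ref{HA}) give
\begin{equation}
\inf_{u\ \mathrm{real}}R(u,\phi)=\frac{\pi}{H(\phi)}\quad(k\le4),\qquad
\frac{3\pi}{4H(\phi)}\le\inf_{u\ \mathrm{real}}R(u,\phi)\le\frac{\pi}{H(\phi)}\quad(k\ge5). \label{radius}
\end{equation}
For $k\le3$, every boundary point of $\{H<\pi\}$ is a limit of imaginary parts of zeros. No larger connected open set can therefore replace $\{H<\pi\}$ in Theorem \ref{thm-free}.

%--------------------------------------------------
\section{Zeros for a general bipartite graph}\label{sec-zeros}

\subsection{{\bf Models and safe phases}}

A {\em model} is a finite bipartite multigraph $G$ with an integer $b_v\ge0$ at each vertex. A {\em factor} is a set $S$ of edges which has degree $b_v$ at every vertex $v$, and we require that at least one factor exists. We put
\begin{equation}
Z_G(x)=\sum_{S\ \mathrm{factor}}\ \prod_{e\in S}x_e. \label{ZG}
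\end{equation}
To recover (\ref{Zdef}), join every state $q$ to every position $j$, and set $b_q=N_q$, $b_j=1$ and $x_{qj}=\exp u_q(j)$.

A {\em restriction} is obtained by declaring some edges present and some absent, consistently with at least one factor. These edges are then deleted and $b$ is lowered accordingly. A model counts as a restriction of itself. It is {\em reduced} if every edge lies in some factor but not in all. Isolated vertices are ignored, so in a reduced model $1\le b_v<\deg v$ at every vertex.

We call real phases $\phi=(\phi_e)$ {\em safe} if the polynomial of every restriction is nonzero at $x_e=r_e\ee^{\ii t\phi_e}$, for all $r_e>0$ and all $t\in[0,1]$. Adding a constant to the phases at one vertex multiplies each such polynomial by a nonzero number. We call this a change of gauge; it does not affect safety.

Call the two sides of $G$ left and right. For a closed walk $C$, let $\phi(C)$ be the sum of the phases along $C$, with sign $+$ on steps from left to right and sign $-$ on the other steps.

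Each restriction, with positive weights $r$, gives a probability distribution proportional to $\prod_{e\in S}r_e$ on its factors. We regard it as a distribution on the factors of $G$. The set $\mathcal K$ of all these distributions is compact (\ref{app-compact}). The phases $\phi$ are safe precisely when
\begin{equation}
\chi(\mu,t\phi)=\sum_S\mu(S)\exp\Big(\ii t\sum_{e\in S}\phi_e\Big)\neq0
\qquad\mbox{for all }\mu\in\mathcal K,\ t\in[0,1]. \label{chi}
\end{equation}

We use Bochner's tube theorem \cite[Theorem 2.5.10]{horm}: if $U\subset\mathbb R^n$ is open and connected, every holomorphic function on $\mathbb R^n+\ii U$ extends holomorphically to $\mathbb R^n+\ii\operatorname{conv}U$. Its application to sets of zero-free phases is familiar from the theory of coamoebas \cite{fj}.

\begin{lemma}\label{lem-convex}
The safe phases of a model form a convex set containing $0$.
\end{lemma}

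\begin{proof}
The safe set $U$ is star-shaped about $0$. It is open, by (\ref{chi}) and compactness. Let $F(s)$ be the polynomial of any restriction, evaluated at $x_e=\ee^{s_e}$. Then $1/F$ is holomorphic on the tube over $U$, so it extends to the tube over $\operatorname{conv}U$. The product of this extension with $F$ is identically $1$, so $F$ has no zero there. As $\operatorname{conv}U$ is also star-shaped, all its points are safe.
\end{proof}

\subsection{{\bf The first zero}}

\begin{lemma}\label{lem-first}
Suppose that $\phi$ is unsafe. Then some reduced restriction $G'$ has a zero $x_e=r_e\ee^{\ii t\phi_e}$, with $r_e>0$ and $0<t\le1$, which has the following property. For any vertex and any cyclic order of its edges, there are consecutive edges $e,f$ and numbers $c_e,c_f\ge0$, not both zero, such that
\begin{equation}
c_eI_e+c_fI_f=0,\qquad\mbox{where }I_e=x_e\,\partial Z_{G'}/\partial x_e. \label{cI}
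\end{equation}
\end{lemma}

\begin{proof}
By compactness there is a least $t\in[0,1]$ at which $\chi(\mu,t\phi)=0$ for some $\mu\in\mathcal K$. It is positive since $\chi(\mu,0)=1$. The distribution $\mu$ comes from a restriction $G'$, which we may take to be reduced.

The numbers $I_e$ are the derivatives of $Z_{G'}$ with respect to the real variables $\log r_e$. If they spanned $\mathbb C$ over $\mathbb R$, the implicit function theorem would give a zero at a smaller value of $t$. Hence they lie on one real line through the origin.

At a vertex $v$ we have $\sum_{e\ni v}I_e=b_vZ_{G'}=0$. So the $I_e$ at $v$ cannot all lie strictly on one side of the origin, and the segment joining some consecutive pair contains the origin. This is (\ref{cI}).
\end{proof}

The left side of (\ref{cI}) is a polynomial with nonnegative coefficients, and it is not identically zero because $G'$ is reduced. We now show that it is the polynomial of a simpler model, which therefore inherits the zero.

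\subsection{{\bf Vertices with $b_v=1$}}

\begin{lemma}\label{lem-thin}
If $\phi$ is unsafe, then it is unsafe for some reduced restriction in which every vertex with $b_v=1$ has degree two.
\end{lemma}

\begin{proof}
Choose an unsafe restriction with as few edges as possible. By minimality, it is the restriction $G'$ supplied by Lemma \ref{lem-first}. Suppose that $b_v=1$ and $\deg v\ge3$, and take $e,f$ at $v$ as in (\ref{cI}). Delete the other edges at $v$, and multiply the weights of $e$ and $f$ by $c_e$ and $c_f$, deleting either edge if its coefficient is zero. The resulting polynomial is $c_eI_e+c_fI_f$, which vanishes. We have found an unsafe restriction with fewer edges, a contradiction.
\end{proof}

\begin{proposition}\label{prop-base}
Suppose that $b_v\le1$ at all vertices except possibly one, $v_0$, and that $|\phi(C)|<\pi$ for every simple cycle $C$. Then $\phi$ is safe.
\end{proposition}

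\begin{proof}
By Lemma \ref{lem-thin} it suffices to treat reduced models in which every vertex other than $v_0$ has $b_v=1$ and degree two. Such a graph is a union of even cycles, disjoint except at $v_0$. A factor consists of one of the two alternating halves of each cycle. Every such choice is allowed, since both halves have the same degree at $v_0$.

Thus $Z_G$ is a product of binomials, one for each cycle $C$. The two terms of this binomial differ in phase by $t|\phi(C)|<\pi$, so it does not vanish. The same argument applies to each restriction.
\end{proof}

In particular, a permanent with nonzero entries cannot vanish if the arguments of its entries can be chosen to have alternating sum in $(-\pi,\pi)$ around every simple cycle.

\subsection{{\bf Splitting a vertex}}

Now let $b_v\ge2$, and take $e,f$ at $v$ as in (\ref{cI}). We build a new model, in the manner of Tutte's reduction of factors to matchings.
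\begin{itemize}
\item Replace $e=vy$ by a path $v,a_e,a_e',y$, with $b=1$ at both new vertices. The edge $a_e'y$ carries the weight and phase of $e$. The other two edges have weight $1$ and phase $0$. Do the same for $f$.
\item Add a vertex $v^*$ with $b=1$. Join it to $a_e$ and $a_f$ by edges of weights $c_e$ and $c_f$ and phase $0$, omitting an edge of weight zero.
\item Lower $b_v$ by one.
\end{itemize}
The graph remains bipartite, with $v^*$ on the same side as $v$. The edge $a_e'y$ is present exactly when $a_e$ is matched to $v$ or to $v^*$. So a new factor amounts to an old factor together with a choice of one of its edges from $\{e,f\}$, which is handed to $v^*$. The new polynomial is therefore $c_eI_e+c_fI_f$, and the phases remain unsafe.

\begin{proposition}\label{prop-types}
The phases $\phi$ are safe, for any degrees $b$, in each of the following cases.
\begin{enumerate}
\item[(a)] They vanish except on the edges at one vertex $v_0$, and their values on those edges lie in an interval of length less than $\pi$.
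\item[(b)] The graph is drawn without crossings in $\mathbb R^2\setminus\{0\}$. For some $\vartheta$ with $|\vartheta|<\pi$, every closed walk $C$ has $\phi(C)$ equal to $\vartheta$ times its winding number about $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $|\phi(C)|<\pi$ for simple cycles. In case (b) this is because a simple closed curve has winding number $0$ or $\pm1$. Both hypotheses pass to restrictions.

We use induction on $\sum_v\max(b_v-1,0)$, omitting $v_0$ from the sum in case (a). Suppose that $\phi$ is unsafe, and pass to the restriction of Lemma \ref{lem-first}; this does not increase the sum. If the sum is now zero, we contradict Proposition \ref{prop-base}. Otherwise we split a vertex $v$ which contributes to the sum. This gives an unsafe model with a smaller sum, and it remains to check that the hypothesis still holds.

In case (a), an edge from $v$ to $v_0$ leaves its phase on the new edge at $v_0$, so the hypothesis is unchanged.

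In case (b), we apply Lemma \ref{lem-first} with the cyclic order in which the edges leave $v$ in the drawing. Then $e$ and $f$ are neighbours, and $v^*$ can be placed in the corner between them without creating a crossing. All the new vertices, and all the new edges of phase $0$, can be drawn in a small disc about $v$. Shrinking this disc to a point turns a new closed walk into an old one with the same phase and winding number.
\end{proof}

Case (a) is a known consequence of the half-plane property \cite{cosw,wagner}. Case (b), with arbitrary degrees $b$, appears to be new, and it is what we need for four states. It has a consequence outside genetics.

\begin{corollary}\label{cor-ice}
Take a model on a plane bipartite graph, with positive weights $r_e$. Join two faces by a curve which avoids the vertices and crosses edges transversally. Let $h(S)$ be the signed number of crossings by edges of $S$, each oriented from left to right. Then all nonzero roots of $\sum_S\zeta^{h(S)}\prod_{e\in S}r_e$ are real and negative. Hence $h$ is distributed as a constant plus a sum of independent Bernoulli variables.
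\end{corollary}

\begin{proof}
Place $0$ and $\infty$ in the two faces. Let $\phi_e$ be $\arg\zeta$ times the signed number of crossings by $e$, and absorb the powers of $|\zeta|$ into $r_e$. If $|\arg\zeta|<\pi$, Proposition \ref{prop-types}(b) applies. Factorising the polynomial gives the last statement.
\end{proof}

For perfect matchings, statements of this kind belong to the theory of planar dimers, where determinants are available \cite{kos}. Corollary \ref{cor-ice} also covers orientations of a plane graph with prescribed in-degrees: subdivide each edge by a vertex with $b=1$, which selects its head. Square ice and alternating sign matrices are examples. Their height differences are therefore asymptotically normal whenever their variance diverges.

%--------------------------------------------------
\section{The zero-free region}\label{sec-region}

We return to the graph of states and positions, and write $\phi=\Im u$. It suffices to show that $\phi$ is safe. We use Egerv\'ary's duality theorem for assignments \cite{schr} in the following form. If $D$ is a real square array with zero diagonal, there are numbers $p_q$ and $\alpha_q\ge0$ such that
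\begin{equation}
D_{qr}\le\alpha_q+p_q-p_r\quad\mbox{for all }q,r,\qquad
\sum_q\alpha_q=\max_\sigma\sum_qD_{q\sigma(q)}. \label{dual}
\end{equation}

\subsection{{\bf Two, three and arbitrarily many states}}

Suppose that $A=A(\phi)<\pi$, and apply (\ref{dual}) to $d$. For each position $j$ we have
\[
\max_q\,[\phi_q(j)-p_q-\alpha_q]\le\min_r\,[\phi_r(j)-p_r].
\]
Let $c_j$ be the left side. Subtracting $c_j+p_q$ from $\phi_q(j)$ is a change of gauge, after which $0\le\phi_q(j)\le\alpha_q$ for all $q$ and $j$.

If $A=0$ there is nothing more to prove. Otherwise, for each $q$ with $\alpha_q>0$, let $\psi^q$ equal $A\phi_q(j)/\alpha_q$ on the edges at $q$ and zero elsewhere. Each $\psi^q$ is safe by Proposition \ref{prop-types}(a). Therefore $\phi=\sum_q(\alpha_q/A)\psi^q$ is safe by Lemma \ref{lem-convex}. This proves Theorem \ref{thm-free}(ii). Since $A=H$ for $k\le3$, it also proves part (i) for two and three states.

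\subsection{{\bf Four states}}

Let $k=4$, and choose $\vartheta$ with $H(\phi)<\vartheta<\pi$. By Lemma \ref{lem-thin}, it suffices to prove safety for restrictions in which each position has degree two. Fix such a restriction.

A position $j$ joined to $q$ and $r$ acts as a link between these states, with phase $\psi_j(q,r)=\phi_q(j)-\phi_r(j)$. The link phases determine $\phi$ up to gauge. We say that they {\em obey} an array $B$ if $\psi_j(q,r)\le\vartheta B_{qr}$ for every link, in both directions. Our phases obey $D=d/\vartheta$, and every cycle of states has $D$-sum between $0$ and $1$.

\paragraph{Arrays which ensure safety}
For a state $v$, let $V^v_{qr}=1$ if $q=v\neq r$, and $V^v_{qr}=0$ otherwise. Phases obeying $V^v$ are safe by Proposition \ref{prop-types}(a).

Next, label the states by integers modulo $4$, and define arrays with zero diagonal by
\begin{equation}
P^+_{q,q+1}=\tfrac14,\qquad P^+_{q+1,q}=-\tfrac14,\qquad P^+_{q,q+2}=\tfrac12,\qquad P^-_{qr}=P^+_{rq}.
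\end{equation}
Suppose that the phases obey $P^+$. Each link from $q$ to $q+1$ then has phase exactly $\vartheta/4$. Each link from $q$ to $q+2$ has phase in $[-\vartheta/2,\vartheta/2]$, and by Lemma \ref{lem-convex} we may suppose that it is $\pm\vartheta/2$.

Place state $q$ on the unit circle at angle $q\pi/2$. Draw the links between consecutive states close to the circle. Draw those between $1$ and $3$ outside the circle, and those between $2$ and $4$ inside it, each making half a turn about the origin in the direction given by the sign of its phase. This can be done without crossings. The phase of each link is then $\vartheta/2\pi$ times the angle through which it turns. So the phases are safe by Proposition \ref{prop-types}(b). Reflection gives the same conclusion for $P^-$.

\paragraph{Decomposition of $D$}
Let $M_1,M_2,M_3$ be the $D$-sums of the permutations $(13)(24)$, $(12)(34)$ and $(14)(23)$. They are nonnegative. Any two of them add up to the sum of a $4$-cycle and its reverse, which is at most $2$. If every $M_i\le1$, then $A(\phi)\le\vartheta$ and we have finished.

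Otherwise, relabel the states so that $M_1=1+\lambda$, where $0<\lambda\le1$. Then $M_2,M_3\le1-\lambda$. Let $T_+$ and $T_-$ be the $D$-sums of the cycle $(1234)$ and its reverse. We have $T_\pm\le1$ and $T_++T_-=M_2+M_3\le2-2\lambda$. Hence we can choose $\lambda_\pm\ge0$ with
\begin{equation}
\lambda_++\lambda_-=\lambda,\qquad T_+\le1-2\lambda_-,\qquad T_-\le1-2\lambda_+ .
\end{equation}

Put $D'=D-\lambda_+P^+-\lambda_-P^-$. The following table shows that every permutation has $D'$-sum at most $1-\lambda$.
\begin{center}
\begin{tabular}{lccc}
\hline
Permutation & bound on $D$-sum & $P^+$-sum & $P^-$-sum\\
\hline
identity & $0$ & $0$ & $0$\\
$(13)$ or $(24)$ & $1$ & $1$ & $1$\\
$(13)(24)$ & $1+\lambda$ & $2$ & $2$\\
other single or double transpositions & $1-\lambda$ & $0$ & $0$\\
$(q,\,q+1,\,q+2)$ & $1-2\lambda_-$ & $1$ & $0$\\
$(q+2,\,q+1,\,q)$ & $1-2\lambda_+$ & $0$ & $1$\\
$(1234)$ & $1-2\lambda_-$ & $1$ & $-1$\\
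$(4321)$ & $1-2\lambda_+$ & $-1$ & $1$\\
the other four $4$-cycles & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
For the $3$-cycles we have inserted the missing state, which bounds their sums by $T_+$ or $T_-$.

Applying (\ref{dual}) to $D'$ now gives, for $q\ne r$,
\begin{equation}
D_{qr}\le\lambda_+P^+_{qr}+\lambda_-P^-_{qr}+\sum_v\alpha_vV^v_{qr}+p_q-p_r,
\qquad\lambda_++\lambda_-+\sum_v\alpha_v\le1 .
\end{equation}
A change of gauge removes $p_q-p_r$. Each of the six arrays $B$ on the right allows a link the nonempty interval of phases $[-\vartheta B_{rq},\vartheta B_{qr}]$. The actual phase of each link lies in the weighted sum of these intervals. Thus our phases are a combination of six safe sets of phases, with nonnegative weights totalling at most one. They are safe by Lemma \ref{lem-convex}, and the proof of Theorem \ref{thm-free} is complete.

\subsection{{\bf Construction of zeros}}

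We now prove Theorem \ref{thm-sharp}. Take a cycle of states which attains $H=H(\phi)$. To each step $q\to r$ attach a vector $\phi(j)$ which attains $d_{qr}$. If two consecutive steps carry the same vector, merge them by dropping the state between them; this preserves the sum.

Since $H>0$, the process ends with $m\ge2$ distinct states $q_1,\dots,q_m$, and with different vectors on consecutive steps. No vector is then used more than $\lfloor k/2\rfloor$ times. By hypothesis we can choose distinct positions $j_1,\dots,j_m$ with
\[
\sum_{i=1}^m[\phi_{q_i}(j_i)-\phi_{q_{i+1}}(j_i)]=H,\qquad q_{m+1}=q_1 .
\]

Let $\Gamma'$ be a list with state $q_i$ at position $j_i$ for every $i$. One exists because every $N_q\ge1$. Let $\Gamma''$ have $q_{i+1}$ at $j_i$ and agree with $\Gamma'$ elsewhere. Set $u^L_q(j)=0$ if either list has $q$ at position $j$, and $u^L_q(j)=-L$ otherwise.

Because the counts are fixed, $\Gamma'$ and $\Gamma''$ are the only lists which avoid the value $-L$. Writing $X(\Gamma)=\sum_j\phi_{\gamma_j}(j)$, we obtain
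\[
Z(u^L+\ep\phi)\longrightarrow\ee^{\ep X(\Gamma'')}\,(1+\ee^{\ep H})\qquad\mbox{as }L\to\infty,
\]
uniformly on compact sets of $\ep$. The limit vanishes at $\ep=\ii\pi/H$, and Hurwitz's theorem supplies the zeros $\ep_L$. \qed

%--------------------------------------------------
\section{The forward problem}\label{sec-forward}

In this section $u$ and $\phi$ are real, and $H(\phi)>0$. We write $H_*=H(\phi)$ if $k\le4$, and $H_*=A(\phi)$ otherwise. By Theorem \ref{thm-free}, the function
\[
f(\ep)=\log\frac{Z(u+\ep\phi)}{Z(u)}=\log\mathbb E_u\,\ee^{\ep X},\qquad X=\sum_j\phi_{\gamma_j}(j),
\]
is holomorphic in the whole strip $|\Im\ep|<\pi/H_*$.

\subsection{{\bf Strong fields}}

The power series in $\ep$ may diverge beyond (\ref{radius}). Since the zero-free region is a strip, however, a change of variable restores convergence for every real $\ep$. A similar device is used in \cite{barv}.

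Subtract functions of $j$ and of $q$ from $\phi$ so that it vanishes at the first position and for the first state. This changes $X$ by a constant. It also gives $|\phi_q(j)|\le d_{q1}+d_{1q}\le H_*$, and so $|X|\le NH_*$.

\begin{corollary}
With this normalisation, put $\zeta=\tanh(\ep H_*/4)$ and expand $f=\sum_{m\ge1}a_m\zeta^m$. For every real $\ep$ and every $M\ge1$,
\[
\frac1N\,\Big|f(\ep)-\sum_{m=1}^Ma_m\zeta^m\Big|\le\frac{4\pi|\zeta|^{M+1}}{1-|\zeta|}.
\]
The coefficient $a_m$ is determined by $H_*$ and the first $m$ Taylor coefficients of $f$ in $\ep$.
\end{corollary}

\begin{proof}
The substitution maps the strip conformally onto the unit disc and fixes $0$. We have $\Re f\le NH_*|\Re\ep|=4N|\Re\artanh\zeta|$.

On a circle $|\zeta|=\rho<1$, the mean square of $\Re\artanh\zeta$ is at most $\frac12\sum_{n\ge0}(2n+1)^{-2}=\pi^2/16$. So the positive part of $\Re f$ has mean at most $\pi N$. Since $\Re f$ has mean zero, $|\Re f|$ has mean at most $2\pi N$. The Fourier formula for the coefficients then gives $|a_m|\rho^m\le4\pi N$. Let $\rho\to1$ and sum the tail of the series.
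\end{proof}

\subsection{{\bf Counts imposed on average}}\label{sec-mean}

The probabilities $w_q(j)$ of \cite{gift} maximise $\sum_{q,j}w_q(j)[u_q(j)-\log w_q(j)]$, subject to $\sum_qw_q(j)=1$ and $\sum_jw_q(j)=N_q$. If $F(u)$ is the maximum, then $w_q(j)=\partial F/\partial u_q(j)$.

Repeat each position $n$ times, multiply the counts by $n$, and call the resulting partition function $Z_n$. Repetition changes neither $H$ nor $A$. So $n^{-1}\log Z_n$ is holomorphic in the convex region of Theorem \ref{thm-free}, where its real part is at most $N(\log k+\max|\Re u|)$. For real $u$ it converges to $F(u)$, by Stirling's formula. By Vitali's theorem it converges throughout the region.

The series whose first-order term is computed in \cite[Section 6]{gift} therefore also converges for $|\ep|<\pi/H_*$.

\subsection{{\bf Normal approximation under an arbitrary field}}

Any weighted sum of the values $\theta_q(j)$, over states and positions, equals a statistic of the form $X$ plus a constant.

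We use a theorem of Michelen and Sahasrabudhe \cite{ms}. Let $Y$ take values in $\{0,\dots,n\}$ and have standard deviation $s>0$. Suppose that its probability generating function has no zero with $|\arg z|<\delta$. Then the distribution function of the standardised $Y$ differs from the standard normal distribution function $\Phi$ by $O(1/(\delta s))$, with an absolute constant.

\begin{corollary}
There is an absolute constant $C$ such that, for all $k$, all counts and all real $u$ and $\phi$ with $s^2=\operatorname{Var}_uX>0$,
\[
\sup_y\,\big|\mathbb P_u(X-\mathbb E_uX\le sy)-\Phi(y)\big|\le C\,H(\phi)/s .
\]
\end{corollary}

\begin{proof}
If $m\phi$ has integer entries for a positive integer $m$, take $Y=mX-\min mX$. Its standard deviation is $ms$. By Theorem \ref{thm-free}(ii) and (\ref{HA}) we may take $\delta=3\pi/(4mH(\phi))$, and $m$ cancels from the bound. The general case follows by rational approximation, since $H(\phi)$, $\mathbb E_uX$ and $s$ are continuous in $\phi$.
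\end{proof}

%--------------------------------------------------
\section{Illustrations}\label{sec-ex}

\subsection{{\bf Three states and no background field}}

Take $\phi_0=0$ as in \cite{gift}, and suppose that $|\phi_\pm(j)|\le1$. Then $H\le4$, so the weak-field series converges for $|\ep|<\pi/4$.

This constant cannot be increased. Let $\phi_+(1)=1$, let $\phi_+(j)=-1$ for $j>1$, and put $\phi_-=-\phi_+$. If $N_+=N_-$, then $Z(\ep\phi)$ is proportional to $2N_+\cosh2\ep+N_0$. One of its zeros tends to $\ii\pi/4$ as $N_0/N_+\to0$.

The bound of Section \ref{sec-mean} is attained too. Take $N=10$ and $N_+=1$, with $\phi_+(1)=\phi_+(2)=1$ and all other entries zero, so that $H=1$. The quantity $y=[w_+(1)+w_+(2)]/10$ solves Plackett's equation \cite{plack},
\[
y\left(\tfrac7{10}+y\right)=\ee^{\ep}\left(\tfrac15-y\right)\left(\tfrac1{10}-y\right).
\]
Its discriminant is $(\ee^\ep+1)(\ee^\ep+49)/100$. There is a branch point at $\ep=\ii\pi$, so the radius of convergence is exactly $\pi$.

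\subsection{{\bf Gaussian phenotypes}}

Three Gaussian distributions with means $\mu_q$ and common variance $\sigma^2$ give, up to gauge, the linear field $\phi_q(j)=\mu_q\Omega(j)/\sigma^2$ \cite[Section 5]{gift}. Here
\[
H(\phi)=\frac{(\mu_{\max}-\mu_{\min})\,(\Omega(N)-\Omega(1))}{\sigma^2}.
\]
The weak-field series converges at $\ep=1$ whenever this number is less than $\pi$. The series in $\zeta$ converges at $\ep=1$ whatever its value.

\subsection{{\bf Four or more states}}

For $k=4$, let $\phi(j)$ take each of the values $\pm(1,0,-1,0)$ and $\pm(0,1,0,-1)$ at least twice. Then $A=8$ and $H=6$. Part (ii) of Theorem \ref{thm-free} gives the radius $\pi/8$, whereas the true worst-case radius is $\pi/6$. The planar argument accounts for the whole difference.

For any $k$, Theorem \ref{thm-free}(ii) and (\ref{HA}) show that $Z\ne0$ when $\sum_q\osc\Im u_q<\pi$. In particular, the weights of each state may range over an open sector of opening $\pi/k$. Now take $N\ge k^2$, and let $\phi_q(j)=1$ if $j\equiv q\pmod k$ and $\phi_q(j)=0$ otherwise. Then $H=k$, and Theorem \ref{thm-sharp} shows that the opening $\pi/k$ is best possible for every $k$.

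%--------------------------------------------------
\section{Conclusions}\label{sec-conc}

For two or three genetic states, the expansion of GIFT in the direction $\phi$ converges for $|\ep|<\pi/H(\phi)$, whatever the sample size, the counts and the real background field. No larger radius is valid for all backgrounds. The same is true of four states, with sharpness proved when each value of the field is repeated. For a particular background the radius may be larger. In every case, the coefficients of the expansion can be recombined into a series which converges for all real field strengths.

For five or more states we have not closed the gap in (\ref{radius}). We do not know whether $H(\Im u)<\pi$ always excludes zeros, or more generally whether Proposition \ref{prop-base} holds for arbitrary degrees $b$. The difficulty is that splitting a vertex can create simple cycles of larger phase, which the hypotheses of Proposition \ref{prop-types} prevent.

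%--------------------------------------------------
\appendix

\section{Compactness of $\mathcal K$}\label{app-compact}

This is a standard property of discrete exponential families, and we include a proof. There are only finitely many restrictions. It therefore suffices to consider distributions $\mu_n$ on the factors of a single model, given by positive weights, which converge to a distribution $\mu$.

Let $\mathcal F$ be the support of $\mu$, and let $y$ be the average of the indicator vectors $1_T$ over $T\in\mathcal F$. Form a restriction by fixing the edges with $y_e\in\{0,1\}$. Let $S$ be any factor consistent with this restriction.

For small $\eta>0$, the vector $(y-\eta1_S)/(1-\eta)$ has entries in $[0,1]$ and satisfies the degree equations. Since the graph is bipartite, it is a convex combination of indicator vectors of factors \cite{schr}. Now $\log\mu_n(T)$ is an affine function of $1_T$, and it is never positive. Hence
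\[
\frac1{|\mathcal F|}\sum_{T\in\mathcal F}\log\mu_n(T)\le\eta\log\mu_n(S).
\]
The left side is bounded, so $\mu(S)>0$. Thus $\mathcal F$ consists of all the factors of the restriction.

On this finite set, $\log\mu$ is a limit of affine functions of $1_T$, and so is itself affine. Therefore $\mu\in\mathcal K$.

\section{Comparison of $A$ and $H$}\label{app-tour}

The argument is that of \cite{ks}, in a randomised form. Assume that $A>0$, and take a permutation which attains $A$. We may insert its fixed points into other cycles without reducing the sum. It then has cycles $C_1,\dots,C_s$, of lengths $n_i\ge2$ and sums $w_i\ge0$. If $s=1$ then $A=H$.

Otherwise, delete a uniformly random step $x_i\to y_i$ from each cycle, independently. Adding all the steps $x_i\to y_{i+1}$ gives a single cycle of length $k$, and so does adding all the steps $x_{i+1}\to y_i$. Indices are taken modulo $s$.

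Let $z$ be uniform on $C_{i+1}$ and independent of $(x_i,y_i)$. Then
\[
\mathbb E\,[d_{x_iy_{i+1}}+d_{x_{i+1}y_i}]=\mathbb E\,[d_{x_iz}+d_{zy_i}]\ge\mathbb E\,d_{x_iy_i}=w_i/n_i .
\]
Adding the expected sums of the two new cycles gives $2H\ge\sum_iw_i(2-1/n_i)\ge\frac32A$, as required.

\end{document}
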